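# Byzantine-Resilient Resource Allocation Over Arbitrary Networks: Order-Optimal Error per Attacker and the Price of Equivocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study resource allocation with smooth convex costs and compact local constraints over a known, synchronous, undirected network in which some agents are Byzantine. Earlier decentralized guarantees restrict the attackers in each neighborhood and need the honest agents to stay connected. We give a primal-dual algorithm that needs neither condition. Its averaged iterate converges at rate $O(1/K)$, in primal-dual gap, to a neighborhood of the unregularized optimum whose size is proportional to the actual number of attackers. When each attacker must broadcast one message to all its neighbors, the worst-case error per attacker is of order $1+1/h$, where $h$ is the vertex expansion of the network. On every connected network, no algorithm improves this by more than an absolute constant factor. If the attackers may instead send different messages to different neighbors, the optimal error per attacker grows by a factor of at most $O(\sqrt{\log N})$, where $N$ is the number of agents. We construct networks on which it grows by $\Omega(\sqrt{\log N/\log\log N})$.

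**Index Terms**—Resource allocation, decentralized multi-agent network, Byzantine-resilience, vertex expansion, equivocation.

## I. INTRODUCTION

Agents that share a limited resource over a network learn about its scarcity through their neighbors. A malicious agent can therefore misstate its own needs and also corrupt what it relays for others. This paper determines how the unavoidable damage per malicious agent depends on the network.

### A. Related Works

*Resource Allocation Algorithms:* Without attacks, the coupling constraint can be decentralized through variables attached to the links [5], [6]. Resilient allocation with a trusted server is studied in [4].

The decentralized Byzantine problem was introduced by Wang, Liu and Ling [1], whose algorithm BREDA tracks the average demand with a trimmed mean. Their main result [1, Theorem 2] requires each honest agent to have at most $b$ Byzantine neighbors and more than $3b$ neighbors in total, together with a connectivity condition after trimming. It gives convergence to a neighborhood of the saddle point of a strongly regularized Lagrangian. The radius does not vanish when there is no attacker.

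Wang, Ling and Tian [2] remove the regularization by aggregating dual variables. They assume strongly convex costs, a connected honest subgraph, and an aggregation rule whose contraction constant is $O(1/\sqrt H)$, where $H$ is the number of honest agents. An online version appears in [3].

*Byzantine-Resilience:* For decentralized averaging and learning, [9] and [10] give spectral conditions for robustness, and impossibility results on specially constructed graphs. Total variation penalties [11], [12] limit the influence of each link. In [12] they yield an error that vanishes with the number of attacked links, provided that the honest subgraph is connected. Our link budgets are the dual form of such a penalty on prices. Agreement among most honest agents is known to be possible on suitable expanders of bounded degree [15].

*Flows, Cuts and Equivocation:* Limiting attackers through node or link capacities is an idea from trust metrics and Sybil defenses [13], [14]. Connections between vertex expansion, embeddings and link weights are developed in [19], [20]. An attacker *equivocates* when it sends different messages to different neighbors. For exact consensus with $b$ attackers, forbidding equivocation lowers the required connectivity from $2b+1$ to $\lfloor 3b/2\rfloor+1$ [16], which is a constant factor. We show that the effect on the error per attacker in resource allocation is unbounded.

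### B. Our Contributions

**C1)** We propose budgeted-transfer resource allocation (BTRA). For smooth convex costs and compact local sets, its primal-dual gap is at most $O(1/K)$ plus an explicit attack term. This holds on every network and for every number and placement of attackers (Theorem 1). No regularization or bound on the number of attackers is used. On a connected network, the budgets can be chosen so that the attack term is zero when nobody attacks.

**C2)** We prove a lower bound for all algorithms on every network (Theorem 2). Under the broadcast attacks of [1], the optimal worst-case error per attacker on a connected network is $\Theta(1+1/h)$, and BTRA attains it. BTRA is also minimax optimal up to a constant when only the marginal probabilities of corruption are known (Corollary 1).

**C3)** We determine the worst-case price of equivocation up to a factor $O(\sqrt{\log\log N})$. Equivocation multiplies the optimal error per attacker by $O(\sqrt{\log N})$ on every connected network (Theorem 3), and by $\Omega(\sqrt{\log N/\log\log N})$ on an explicit infinite family (Theorem 4).

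### C. Paper Organization and Notations

Section II states the problem, and Sections III and IV develop the algorithm. Section V presents the theorems, Section VI applies them to particular networks, and Section VII concludes. The theorems are proved in the appendices.

The Euclidean norm is $\|\cdot\|$, the Euclidean projection onto $C$ is $\Pi_C$, and the entrywise positive part is $[\cdot]_+$. Vector inequalities are entrywise. For numbers $c_i$ on the agents, $c(X):=\sum_{i\in X}c_i$. For numbers $w_{ij}$ on the links, $w(\partial S)$ is their sum over the links with exactly one end in $S$.

## II. PROBLEM FORMULATION

The agents $\mathcal J=\{1,\dots,N\}$, $N\ge2$, communicate in synchronous rounds over a fixed, known, undirected graph $\mathcal G$. Agent $i$ has neighbors $\mathcal N_i$, a private cost $f_i$ and a private set $C_i\subset\mathbb R^D$. An unknown set $\mathcal B\ne\mathcal J$ is Byzantine. Write $\mathcal H:=\mathcal J\setminus\mathcal B$ and $H:=|\mathcal H|$. As in [1], the honest agents want to solve

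$$
f^*:=\min_{\Theta\in\mathcal C}\ f(\Theta):=\frac1H\sum_{i\in\mathcal H}f_i(\theta_i)\quad\text{s.t.}\quad\bar\theta:=\frac1H\sum_{i\in\mathcal H}\theta_i\le s, \tag{1}
$$

where $\Theta=(\theta_i)_{i\in\mathcal H}$ and $\mathcal C=\prod_{i\in\mathcal H}C_i$.

The Byzantine agents collude, see all data and messages, and send arbitrary messages. In a *broadcast attack*, each of them sends a single message per round, which all its neighbors hear. This is the model of [1]. In an *equivocating attack*, the message may depend on the recipient.

The Lagrangian of (1) is $\mathcal L(\Theta;\lambda):=f(\Theta)+\langle\lambda,\bar\theta-s\rangle$. We keep prices in $U:=[0,\Lambda]^D$, $\Lambda>0$, and measure the error of an allocation by

$$
\varepsilon(\Theta):=\max_{\lambda\in U}\mathcal L(\Theta;\lambda)-f^*=f(\Theta)-f^*+\Lambda\big\|[\bar\theta-s]_+\big\|_1. \tag{2}
$$

A *separation* is a partition $(S,X,T)$ of $\mathcal J$ with no link between $S$ and $T$. Any part may be empty. Define

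$$
\beta(S,X,T):=\min\{|S|,|T|\}+|X|,\qquad h:=\min_{(S,X,T):\,S,T\neq\emptyset}\frac{|X|}{\min\{|S|,|T|\}}. \tag{3}
$$

We call $h$ the vertex expansion. It is positive for connected graphs, and $h=\infty$ for complete graphs.

*Example 1 (Two charging districts):* Two districts of electric vehicles, $S$ and $T$, communicate only through gateways $X$. If the gateways fall silent, the smaller district cannot learn whether power is scarce. The gateways can also overstate their own demand. The quantity $\beta$ counts the agents involved in these two effects.

## III. DECENTRALIZED RESOURCE ALLOCATION WITHOUT BYZANTINE ATTACKS

*Algorithm Development:* Let $y_{ij}\in\mathbb R^D$ be the amount that agent $i$ requests from its neighbor $j$, a negative request being an offer. Write $y_i:=(y_{ij})_{j\in\mathcal N_i}$. If $\mathcal B=\emptyset$ and $\mathcal G$ is connected, the resource constraint holds if and only if some $y$ satisfies

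$$
\theta_i-s-\sum_{j\in\mathcal N_i}y_{ij}\le0\ \text{ for all agents},\qquad y_{ij}+y_{ji}\le0\ \text{ for all links}.
$$

These transfers are bookkeeping variables only. We attach prices $\lambda_i$ and $\mu_{ij}$ to the two groups of constraints and apply the primal-dual method of [7], [8]. With $q_{ji}^k$ denoting the request that $i$ reads from $j$, the updates are

$$
\lambda_i^{k+1}=\Pi_U\Big[\lambda_i^k+\sigma_i\Big(\theta_i^k-s-\sum_{j\in\mathcal N_i}y_{ij}^k\Big)\Big], \tag{4}
$$

$$
\mu_{ij}^{k+1}=\Pi_U\big[\mu_{ij}^k+\sigma_{ij}(y_{ij}^k+q_{ji}^k)\big], \tag{5}
$$

$$
\theta_i^{k+1}=\Pi_{C_i}\big[\theta_i^k-\gamma\big(\nabla f_i(\theta_i^k)+\tilde\lambda_i^k\big)\big], \tag{6}
$$

$$
y_i^{k+1}=\Pi_{Y_i}\Big[\big(y_{ij}^k+\tau_{ij}(\tilde\lambda_i^k-\tilde\mu_{ij}^k)\big)_{j\in\mathcal N_i}\Big], \tag{7}
$$

where $\tilde\lambda_i^k:=2\lambda_i^{k+1}-\lambda_i^k$ and $\tilde\mu_{ij}^k:=2\mu_{ij}^{k+1}-\mu_{ij}^k$. Without attacks, $q_{ji}^k=y_{ji}^k$ and $Y_i$ may be the whole space.

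*Failure under Byzantine Attacks:* With unrestricted requests, one attacker can offer any amount of a resource that does not exist. A cap on each link limits this, but the attacker can exhaust the cap on all its links at once. Under broadcast, its neighbors can instead check the total of its requests.

## IV. BYZANTINE-RESILIENT DECENTRALIZED RESOURCE ALLOCATION

Let $R>0$ be the side length of an axis-parallel cube containing all the sets $C_i$, $i\in\mathcal H$. BTRA uses one of two kinds of budgets.

*Node Budgets:* Choose $c_i\ge0$ for every agent, and set

$$
Y_i:=\Big\{y_i:\ \sum_j[y_{ij}]_+\le c_iR\mathbf 1,\ \ \sum_j[-y_{ij}]_+\le c_iR\mathbf 1\Big\},
$$

$$
\alpha=\alpha(c):=\max_{(S,X,T)}\{\beta(S,X,T)-c(X)\}. \tag{8}
$$

For use in the step sizes, put $w_{ij}:=\max\{1,c_1,\dots,c_N\}$ on every link. The projection onto $Y_i$ is computed by soft-thresholding the positive and the negative entries separately, for each resource.

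*Link Budgets:* Choose $w_{ij}=w_{ji}\ge0$ for every link, and delete the links with $w_{ij}=0$. Set $c_i:=\sum_jw_{ij}$ and

$$
Y_i:=\{y_i:\|y_{ij}\|_\infty\le w_{ij}R\ \ \forall j\},\qquad
\alpha=\alpha'(w):=\max_{S\subseteq\mathcal J}\big\{\min\{|S|,N-|S|\}-w(\partial S)\big\}. \tag{9}
$$

In both cases $\alpha\ge0$, and it bounds the demand that the budgets may fail to carry.

On receiving a message $m_j^k$ from $j$, agent $i$ reads

$$
q_{ji}^k:=\text{the entry of }\Pi_{Y_j}[m_j^k]\text{ addressed to }i. \tag{10}
$$

A missing or malformed message counts as zero. With link budgets the projection acts entrywise, so $i$ only needs to receive its own entry.

Let $\eta:=\Lambda/R$, $W_i:=\sum_jw_{ij}$ and $W:=\max_iW_i$, and let $L$ be the smoothness constant of the costs. The step sizes are

$$
\gamma=\frac1{L+\eta},\qquad\tau_{ij}=\frac{w_{ij}}{2\eta},\qquad\sigma_i=\frac{\eta}{1+W_i},\qquad\sigma_{ij}=\frac{\eta}{2w_{ij}}. \tag{11}
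$$

---

**Algorithm 1:** Budgeted-Transfer Resource Allocation (BTRA).

Initialization: Honest agent $i$ picks $\theta_i^0\in C_i$ and sets $y_i^0$, $\lambda_i^0$ and all $\mu_{ij}^0$ to zero.

For $k=0,1,\dots,K-1$:

- [Communication stage]: Agent $i$ broadcasts $y_i^k$ and reads $q_{ji}^k$ by (10).
- [Computation stage]: Agent $i$ performs (4)–(7).

Output: $\hat\theta_i^K:=\frac1K\sum_{k=1}^K\theta_i^k$ and $\hat\lambda_i^K:=\frac1K\sum_{k=1}^K\lambda_i^k$.

---

## V. CONVERGENCE ANALYSIS

**Assumption 1:** For $i\in\mathcal H$, the sets $C_i$ are closed, convex and contained in a common axis-parallel cube of side $R$. The costs $f_i$ are convex with $L$-Lipschitz gradients. Problem (1) is feasible.

**Assumption 2:** Problem (1) has an optimal primal-dual pair $(\Theta^*,\lambda^*)$ with $\|\lambda^*\|_\infty\le\Lambda/2$.

Assumption 1 contains the conditions that [1, Assumption 1] places on the costs and local sets. Assumption 2 is not needed for convergence, but it gives $\varepsilon$ its usual meaning. Under it, every $\Theta\in\mathcal C$ satisfies

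$$
\varepsilon(\Theta)\ge\mathcal L(\Theta;\lambda^*)-f^*+\tfrac\Lambda2\|[\bar\theta-s]_+\|_1,
$$

and $\Theta^*$ minimizes $\mathcal L(\cdot;\lambda^*)$ on $\mathcal C$ with value $f^*$. Hence

$$
\frac\Lambda2\big\|[\bar\theta-s]_+\big\|_1\le\varepsilon(\Theta),\qquad|f(\Theta)-f^*|\le\varepsilon(\Theta),\qquad\frac{\kappa}{2H}\|\Theta-\Theta^*\|^2\le\varepsilon(\Theta), \tag{12}
$$

where the last inequality applies if the costs are $\kappa$-strongly convex.

Write $\hat\Theta^K:=(\hat\theta_i^K)_{i\in\mathcal H}$ and $\hat\lambda^K:=\frac1H\sum_{i\in\mathcal H}\hat\lambda_i^K$.

**Theorem 1:** Let Assumption 1 hold. Run BTRA with node budgets against a broadcast attack, or with link budgets against an attack of either kind. For every network, every $\mathcal B\neq\mathcal J$ and every $K\ge1$,

$$
\begin{aligned}
\varepsilon(\hat\Theta^K)&\le\max_{\lambda\in U}\mathcal L(\hat\Theta^K;\lambda)-\min_{\Theta\in\mathcal C}\mathcal L(\Theta;\hat\lambda^K)\\
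&\le D\Lambda R\,\frac{\alpha+2c(\mathcal B)}{H}+\frac{D\big(LR^2+(2+7W)\Lambda R\big)}{K}.
\end{aligned} \tag{13}
$$

The proof is in Appendix A. On a connected network, the node budgets $c_i=1+1/h$ give $\alpha=0$ by (3). Under broadcast attacks, they therefore yield

$$
\limsup_{K\to\infty}\varepsilon(\hat\Theta^K)\le2D\Lambda R\Big(1+\frac1h\Big)\frac{|\mathcal B|}{H}. \tag{14}
$$

Any positive lower bound on $h$ may replace $h$ in the budgets and in (14).

*Remark 1:* Besides dropping the network conditions of [1, Theorem 2], Theorem 1 moves the center of the neighborhood to the true optimum. The earlier theorem needs a regularization parameter $v>1+L$. In [1, Example 1], 100 vehicles have cost $-\log(1+\theta_i)$ and optimal charging power 15. The regularized saddle point gives each of them at most $1/(100v)<0.005$.

We next consider arbitrary algorithms. An algorithm may be randomized, may use messages of any length, and may depend on $\mathcal G,s,R,\Lambda$ and $L$. After each round, honest agent $i$ outputs a point of $C_i$. A *scenario* consists of a set $\mathcal B$, an instance of (1) satisfying Assumptions 1 and 2, and an attack.

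**Theorem 2:** For every network and every separation $(S,X,T)$, there are two scenarios with $\mathcal B\subseteq X$, broadcast attacks and $\frac{\Lambda}{4R}$-strongly convex quadratic costs that have the following property. If one of them is chosen uniformly at random, the output $\Theta$ of any algorithm after any number of rounds satisfies

$$
\mathbb E\|\Theta-\Theta^*\|^2\ge\frac{DR^2}{48}\beta(S,X,T),\qquad\mathbb E[H\varepsilon(\Theta)]\ge\frac{D\Lambda R}{384}\beta(S,X,T). \tag{15}
$$

The proof is in Appendix B.

Define the *optimal error per attacker* $\chi_{\rm bc}(\mathcal G)$ as the infimum of those $\chi$ for which some algorithm, with outputs $\Theta^K$, guarantees

$$
\limsup_{K\to\infty}\mathbb E[H\varepsilon(\Theta^K)]\le\chi D\Lambda R\,|\mathcal B|
$$

in every scenario with a broadcast attack. Define $\chi_{\rm eq}(\mathcal G)$ in the same way for equivocating attacks.

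**Corollary 1:** (a) Every connected network satisfies

$$
\frac1{384}\Big(1+\frac1h\Big)\le\chi_{\rm bc}(\mathcal G)\le2\Big(1+\frac1h\Big).
$$

(b) Fix any network and a known vector $p\in[0,1]^N$. Let the adversary draw a broadcast scenario from any distribution with $\Pr[j\in\mathcal B]\le p_j$ for all $j$. Put $\Psi:=\min_{c\ge0}\{\alpha(c)+\langle p,c\rangle\}$. The minimax value of $\limsup_K\mathbb E[H\varepsilon(\Theta^K)]$ lies between $D\Lambda R\Psi/384$ and $2D\Lambda R\Psi$.

*Proof:* The upper bounds follow from (14), and from (13) with a minimizing $c$. For the lower bound in (a), apply Theorem 2 to a separation attaining $h$, for which $\beta=(1+1/h)|X|$. On a complete graph, use $S=\emptyset$ and $|X|=1$.

For (b), linear programming duality shows that $\Psi$ is the maximum of $\mathbb E\beta(S,X,T)$ over random separations with $\Pr[j\in X]\le p_j$ for all $j$. Draw a maximizing separation and then one of its two scenarios. ∎

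Node budgets cannot be enforced in this way against equivocation. The next theorem converts them into link budgets.

**Theorem 3:** There are numbers $\Gamma_N=O(\sqrt{\log N})$ with the following property. For every network of $N$ agents and all node budgets $c$, there exist link budgets $w$ with $\sum_jw_{ij}\le\Gamma_Nc_i$ for all $i$ and $\alpha'(w)\le\Gamma_N\alpha(c)$. Consequently, every connected network satisfies

$$
\chi_{\rm eq}(\mathcal G)\le2\Gamma_N\Big(1+\frac1h\Big)\le768\,\Gamma_N\,\chi_{\rm bc}(\mathcal G).
$$

The proof is in Appendix C. One might hope to remove $\Gamma_N$ by relaying messages along many paths and cross-checking them. Our last theorem rules this out.

**Theorem 4:** For every integer $M\ge2$, there is a connected network $\mathcal G_M$ with $N=2M(8M^2)^M$ agents and the following two properties.

(a) Its vertex expansion satisfies $h\ge1/(\pi\sqrt M)$.

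(b) There are $2M$ scenarios with equivocating attacks and $|\mathcal B|\le N/M$ such that, if one is chosen uniformly at random, every algorithm has $\mathbb E[H\varepsilon(\Theta)]\ge D\Lambda RN/512$ after any number of rounds.

Consequently,

$$
\frac{\chi_{\rm eq}(\mathcal G_M)}{\chi_{\rm bc}(\mathcal G_M)}\ge\frac{M}{1024(1+\pi\sqrt M)}=\Omega\left(\sqrt{\frac{\log N}{\log\log N}}\right).
$$

The proof is in Appendix D. On $\mathcal G_M$, a fraction $1/M$ of equivocating attackers forces an error of order $D\Lambda R$. By (14), the same fraction of broadcasting attackers causes a limiting error of only $O(D\Lambda R/\sqrt M)$.

*Remark 2:* The optimality in Corollary 1 concerns the worst ratio of error to $|\mathcal B|$, and adversaries limited by marginal probabilities. We do not claim that BTRA is optimal for each fixed number of attackers on each network. Also, the analysis in [2] uses strong convexity of the negative dual functions, which we do not assume, and its distance bound can be smaller than ours on dense networks.

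## VI. CASE STUDIES

We evaluate the bounds analytically and report no simulations.

### A. Case 1: Complete Networks and Trusted Servers

On a complete network, $c_i=1$ gives $\alpha=0$, so the limiting error under broadcast attacks is at most $2D\Lambda R|\mathcal B|/H$. Theorem 2 with $S=\emptyset$ and $|X|=b$ shows that $H\varepsilon$ of order $D\Lambda Rb$ is unavoidable with up to $b$ attackers, for every $b$.

On a star with a trusted hub, give the hub the budget $N$ and each leaf the budget 1. Then $\alpha=0$, and the same error bound holds.

### B. Case 2: Sparse Expanders

Let $E$ be a doubly stochastic weight matrix of $\mathcal G$ with $\delta:=\|E-\mathbf 1\mathbf 1^T/N\|<1$, as in the attack-free analysis of [1]. Choose $w_{ij}=(E_{ij}+E_{ji})/(1-\delta)$. For the indicator vector $\mathbf 1_S$ of any set $S$,

$$
w(\partial S)=\frac{2\,\mathbf 1_S^T(I-E)\mathbf 1_S}{1-\delta}\ge\frac{2|S|(N-|S|)}N\ge\min\{|S|,N-|S|\}.
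$$

Thus $\alpha=0$ and $c_i\le2/(1-\delta)$. Even under equivocation,

$$
\varepsilon(\hat\Theta^K)\le\frac{4D\Lambda R}{1-\delta}\cdot\frac{|\mathcal B|}H+\frac DK\Big(LR^2+\frac{16\Lambda R}{1-\delta}\Big).
$$

On 3-regular expanders, the assumptions of [1] admit no attacker at all. With $\delta$ bounded away from 1, BTRA has the same order of error there as on a complete network, for any placement of the attackers, and its rate does not depend on $N$.

## VII. CONCLUSION AND FUTURE WORKS

Under broadcast attacks, vertex expansion determines the optimal error per attacker up to a constant factor, and a first-order method attains it. Equivocation raises this error by a factor $(\log N)^{1/2-o(1)}$ on the worst networks.

Three questions remain open. The first is to close the $\sqrt{\log\log N}$ gap between Theorems 3 and 4. The second is to compute the link budgets of Theorem 3 efficiently, since we only prove that they exist. The third is to find the optimal error for each fixed number of attackers on a given network.

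## APPENDIX A
## PROOF OF THEOREM 1

**Step 1: Route any demand within the budgets.**

*Lemma 1:* Let $d_i\in\mathbb R^D$, $i\in\mathcal J$, satisfy $\|d_i\|_\infty\le R$ and $\sum_id_i=0$. There are $y_i\in Y_i$, $i\in\mathcal J$, with $y_{ij}=-y_{ji}$ and

$$
\sum_{i\in\mathcal J}\Big[d_i-\sum_jy_{ij}\Big]_+\le\alpha R\mathbf 1.
$$

*Proof:* The resources can be treated separately, so let $D=1$. Write $d_i^\pm:=[\pm d_i]_+$ and $P:=d^+(\mathcal J)=d^-(\mathcal J)$.

For node budgets, split agent $i$ into $i^{\rm in}$ and $i^{\rm out}$ and create the following arcs:

- from the source to $i^{\rm in}$, with capacity $d_i^-$;
- from $i^{\rm in}$ to $i^{\rm out}$, with capacity $c_iR$;
- from $i^{\rm out}$ to the sink, with capacity $d_i^+$;
- from $i^{\rm out}$ to $j^{\rm in}$ for each $j\in\mathcal N_i$, with infinite capacity.

Take a finite cut. Let $S$ consist of the agents whose out-copy is on the source side, $X$ of the other agents whose in-copy is on the source side, and $T$ of the rest. This is a separation, and the cut has capacity at least $d^-(T)+Rc(X)+d^+(S)$. Therefore $P$ exceeds its capacity by at most

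$$
\min\{d^-(S\cup X),\,d^+(T\cup X)\}-Rc(X)\le\alpha R.
$$

For link budgets, use the same source and sink arcs without splitting, and give each link the capacity $w_{ij}R$. A cut with source side $S$ has capacity $d^-(\mathcal J\setminus S)+Rw(\partial S)+d^+(S)$. Here $P$ exceeds the capacity by at most $\min\{d^-(S),d^+(\mathcal J\setminus S)\}-Rw(\partial S)\le\alpha R$.

In both cases, the max-flow min-cut theorem gives a flow of value at least $P-\alpha R$. Let $y_{ij}$ be the net flow from $j$ to $i$. The capacities ensure $y_i\in Y_i$. Moreover, $[d_i-\sum_jy_{ij}]_+$ is at most the unused capacity of the sink arc of $i$, and these unused capacities sum to at most $\alpha R$. ∎

**Step 2: Write the attack as a bounded disturbance.**

For honest $j$ we have $y_j^k\in Y_j$, so $q_{ji}^k=y_{ji}^k$. By induction, $\mu_{ij}^k=\mu_{ji}^k$ on every link between honest agents.

Let $x$ collect $\theta_i$ and $y_i$ for $i\in\mathcal H$. Let $\nu$ collect $\lambda_i$ for $i\in\mathcal H$, and one price $\mu_{ij}$ for each link with an honest end $i$. Put $F(x):=\sum_{i\in\mathcal H}f_i(\theta_i)$, and define a matrix $A$ and a vector $a$ by

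$$
\Phi(x;\nu):=F(x)+\langle\nu,Ax-a\rangle:=F(x)+\sum_{i\in\mathcal H}\Big(\langle\lambda_i,\theta_i-s\rangle+\sum_{j\in\mathcal N_i}\langle\mu_{ij}-\lambda_i,y_{ij}\rangle\Big).
$$

Then (4)–(5) form a projected ascent step along $Ax^k-a+\xi^k$. The disturbance $\xi^k$ equals $q_{ji}^k$ on each link with $i\in\mathcal H$ and $j\in\mathcal B$, and is zero elsewhere. For each $j\in\mathcal B$,

$$
\sum_{i\in\mathcal N_j\cap\mathcal H}[\pm q_{ji}^k]_+\le c_jR\mathbf 1. \tag{16}
$$

With node budgets, this holds because all neighbors read entries of the same vector in $Y_j$. With link budgets, it holds because $\|q_{ji}^k\|_\infty\le w_{ij}R$.

**Step 3: Bound one iteration.**

This step follows [8], with the disturbance retained. Let $\|\cdot\|_{\rm p}^2$ and $\|\cdot\|_{\rm d}^2$ be the squared primal and dual norms in which each block is weighted by the inverse of its step size. The weights are constant on each factor of the constraint sets, so the projections in (4)–(7) are also projections in these norms. Define

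$$
Q(u,v):=\tfrac12\|u\|_{\rm p}^2+\tfrac12\|v\|_{\rm d}^2+\langle v,Au\rangle.
$$

Apply $|\langle g,g'\rangle|\le\frac t2\|g\|^2+\frac1{2t}\|g'\|^2$ to each term of $\langle v,Au\rangle$, with $g$ the primal block. Use $t=\eta$ for the terms containing $\theta_i$ and $t=\eta/w_{ij}$ for those containing $y_{ij}$. Each $y_{ij}$ occurs twice, and each link price at most twice. Writing $u_\theta$ for the allocation part of $u$, (11) gives

$$
\tfrac L2\|u_\theta\|^2\le Q(u,v)\le\|u\|_{\rm p}^2+\|v\|_{\rm d}^2. \tag{17}
$$

Fix $x$ and $\nu$ in their constraint sets. Put $u^k:=x^k-x$, $v^k:=\nu^k-\nu$, $\triangle u:=u^{k+1}-u^k$ and $\triangle v:=v^{k+1}-v^k$. The optimality conditions of the projections, together with convexity and smoothness of $F$, give

$$
-\langle v^{k+1},Ax^k-a+\xi^k\rangle\le\tfrac12\big(\|v^k\|_{\rm d}^2-\|v^{k+1}\|_{\rm d}^2-\|\triangle v\|_{\rm d}^2\big),
$$

$$
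F(x^{k+1})-F(x)+\langle2\nu^{k+1}-\nu^k,Au^{k+1}\rangle\le\tfrac12\big(\|u^k\|_{\rm p}^2-\|u^{k+1}\|_{\rm p}^2-\|\triangle u\|_{\rm p}^2\big)+\tfrac L2\|\triangle u_\theta\|^2.
$$

The quantity $\Phi(x^{k+1};\nu)-\Phi(x;\nu^{k+1})$ equals the sum of the two left-hand sides, plus $\langle v^{k+1},\xi^k\rangle$, plus

$$
-\langle v^{k+1},A\triangle u\rangle-\langle\triangle v,Au^{k+1}\rangle=\langle v^k,Au^k\rangle-\langle v^{k+1},Au^{k+1}\rangle-\langle\triangle v,A\triangle u\rangle.
$$

Since $Q(\triangle u,\triangle v)\ge\frac L2\|\triangle u_\theta\|^2$, we obtain

$$
\Phi(x^{k+1};\nu)-\Phi(x;\nu^{k+1})\le Q(u^k,v^k)-Q(u^{k+1},v^{k+1})+\langle v^{k+1},\xi^k\rangle. \tag{18}
$$

**Step 4: Reach conclusion.**

Fix $\Theta\in\mathcal C$ and $\lambda\in U$. Let every block of $\nu$ equal $\lambda$, so that $\Phi(x^{k+1};\nu)=H\mathcal L(\Theta^{k+1};\lambda)$. In coordinate $l$, each block of $v^{k+1}$ lies in $[-[\lambda]_l,\Lambda-[\lambda]_l]$. Hence (16) gives

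$$
\langle v^{k+1},\xi^k\rangle\le\sum_{j\in\mathcal B}\sum_{l=1}^D\big((\Lambda-[\lambda]_l)+[\lambda]_l\big)c_jR=D\Lambda R\,c(\mathcal B). \tag{19}
$$

Apply Lemma 1 on the whole network, with $d_i=\theta_i-\bar\theta$ for $i\in\mathcal H$ and $d_i=0$ for $i\in\mathcal B$. Let $x$ consist of $\Theta$ and the resulting $y_i$, $i\in\mathcal H$. This comparison flow may pass through Byzantine agents, which is why the honest subgraph need not be connected.

The link-price terms cancel between honest agents. With $\bar\lambda^{k+1}:=\frac1H\sum_{i\in\mathcal H}\lambda_i^{k+1}$, we get

$$
\begin{aligned}
\Phi(x;\nu^{k+1})&=H\mathcal L(\Theta;\bar\lambda^{k+1})+\sum_{i\in\mathcal H}\Big\langle\lambda_i^{k+1},d_i-\sum_jy_{ij}\Big\rangle-\sum_{j\in\mathcal B}\sum_{i\in\mathcal N_j\cap\mathcal H}\langle\mu_{ij}^{k+1},y_{ji}\rangle\\
&\le H\mathcal L(\Theta;\bar\lambda^{k+1})+D\Lambda R\big(\alpha+c(\mathcal B)\big).
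\end{aligned} \tag{20}
$$

For both kinds of budgets, $y_i\in Y_i$ implies $\sum_j\|y_{ij}\|^2/w_{ij}\le2DR^2W_i$. By (17),

$$
Q(u^0,v^0)\le D\sum_{i\in\mathcal H}\Big((L+\eta)R^2+4\eta R^2W_i+\frac{(1+3W_i)\Lambda^2}{\eta}\Big)\le HD\big(LR^2+(2+7W)\Lambda R\big).
$$

Insert (19) and (20) into (18), sum over $k=0,\dots,K-1$, and divide by $HK$. As $\mathcal L$ is convex in $\Theta$ and affine in $\lambda$, the difference $\mathcal L(\hat\Theta^K;\lambda)-\mathcal L(\Theta;\hat\lambda^K)$ is at most the last expression in (13). Maximizing over $\Theta$ and $\lambda$ proves the second inequality of (13). The first is weak duality. ∎

## APPENDIX B
## PROOF OF THEOREM 2

**Step 1: Define the instances.**

We work with $D=R=\Lambda=1$ and $s=1/2$. For general parameters, replace each cost $\varphi$ by $\Lambda R\sum_l\varphi([\theta]_l/R)$, each set $C$ by $(RC)^D$, and $s$ by $R\mathbf 1/2$, and apply the argument to every coordinate.

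A *low*, *middle* or *high* agent has the set $[0,1]$ and the cost $\theta^2/8-t\theta$, with $t=0$, $1/4$ or $1/2$, respectively. A *fixed* agent has the set $\{1/2\}$ and the cost $\theta^2/8$. In general units, (12) gives

$$
H\varepsilon(\Theta)\ge\frac{\Lambda}{8R}\|\Theta-\Theta^*\|^2 \tag{21}
$$

whenever Assumption 2 holds.

*Lemma 2:* Suppose that exactly $a\ge1$ honest agents are middle, and that all honest agents not mentioned below are fixed. In each of the following cases, Assumptions 1 and 2 hold.

- (i) If $a'\ge a$ honest agents are high, each middle agent has $\theta_i^*=0$.
- (ii) If $a'\ge a$ honest agents are low, each middle agent has $\theta_i^*=1$.
- (iii) If there is no high or low honest agent, each middle agent has $\theta_i^*=1/2$.

*Proof:* In (i), give each high agent $\vartheta=(a+a')/(2a')\in[1/2,1]$ and take $\lambda^*=1/2-\vartheta/4\in[1/4,3/8]$. In (ii), give each low agent 0 and take $\lambda^*=0$. In (iii), take $\lambda^*=1/8$. The Karush–Kuhn–Tucker conditions hold in each case. ∎

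**Step 2: Use silent attackers.**

Assume $a:=|S|\le|T|$ and $a\ge1$. Let $\mathcal B=X$ remain silent, and let all agents of $S$ be middle. The agents of $T$ are all high in one scenario and all low in the other.

The outputs of $S$ have the same distribution in both scenarios, whereas their optimal values are 0 and 1. Since $\theta^2+(1-\theta)^2\ge1/2$, the mean of $\|\Theta-\Theta^*\|^2$ over the two scenarios is at least $a/4$.

**Step 3: Use attackers that overstate demand.**

Assume $b:=\min\{|X|,\lfloor N/2\rfloor\}\ge1$. Choose disjoint sets $X'\subseteq X$ and $Z\subseteq\mathcal J$, each of size $b$. Let $X'$ be high, $Z$ be middle, and all other agents be fixed. In one scenario $\mathcal B=\emptyset$. In the other, $\mathcal B=X'$, and these agents run the algorithm as high agents.

The outputs of $Z$ have the same distribution in both scenarios, whereas their optimal values are 0 and $1/2$. Since $\theta^2+(1/2-\theta)^2\ge1/8$, the mean squared distance is at least $b/16$.

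**Step 4: Reach conclusion.**

There is nothing to prove if $\beta=0$. Otherwise, use the pair of scenarios with the larger bound. If $|X|\le N/2$, then $\max\{a/4,b/16\}\ge(a+b)/20=\beta/20$. If $|X|>N/2$, then $b\ge N/3\ge\beta/3$, so $b/16\ge\beta/48$. This proves the first inequality in (15), and (21) gives the second. ∎

## APPENDIX C
## PROOF OF THEOREM 3

We use the following consequence of the theorem of Arora, Rao and Vazirani [18], in the form used by Feige, Hajiaghayi and Lee [19]. The sweep in Step 1 is also adapted from [19].

*Lemma 3 ([18], [19]):* There are numbers $\Gamma_N'=O(\sqrt{\log N})$ with the following property. Every $N$-point metric $d$ of negative type, and in particular every $\ell_1$ metric, admits real numbers $\phi_i$ such that $|\phi_i-\phi_j|\le d(i,j)$ for all $i,j$ and

$$
\sum_{i,j}d(i,j)\le\Gamma_N'\sum_{i,j}|\phi_i-\phi_j|.
$$

The lemma extends to $\ell_1$ pseudometrics: add a small multiple of the discrete metric and pass to the limit.

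**Step 1: Handle one distribution of cuts.**

Let $\mathcal W:=\{w\ge0:\sum_jw_{ij}\le c_i\ \forall i\}$ and $\ell(S):=\min\{|S|,N-|S|\}$. For a random set $S$, let $d(i,j)$ be the probability that $S$ contains exactly one of $i$ and $j$. This is an $\ell_1$ pseudometric bounded by 1.

By linear programming duality, there are $g_i\ge0$ with $g_i+g_j\ge d(i,j)$ on every link and

$$
\max_{w\in\mathcal W}\mathbb E\,w(\partial S)=\sum_ic_ig_i.
$$

Take $\phi$ from Lemma 3. Its values lie in an interval $I$ of length at most 1. For $t\in I$, set

$$
S_t:=\{i:\phi_i+g_i<t\},\qquad X_t:=\{i:|\phi_i-t|\le g_i\},\qquad T_t:=\{i:\phi_i-g_i>t\}.
$$

A link from $i\in S_t$ to $j\in T_t$ would give $\phi_j-\phi_i>g_i+g_j\ge d(i,j)$, which is impossible. Thus $(S_t,X_t,T_t)$ is a separation.

The set $V_t:=\{i:\phi_i\le t\}$ lies in $S_t\cup X_t$, and its complement lies in $T_t\cup X_t$. Hence $\ell(V_t)\le\beta(S_t,X_t,T_t)\le\alpha(c)+c(X_t)$. Summing over ordered pairs,

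$$
N\,\mathbb E\,\ell(S)\le\sum_{i,j}d(i,j)\le\Gamma_N'\int_I2|V_t|(N-|V_t|)\,\mathrm dt\le2N\Gamma_N'\Big(\alpha(c)+2\sum_ic_ig_i\Big).
$$

**Step 2: Reach conclusion.**

Put $\Gamma_N:=4\Gamma_N'$. By Step 1, every distribution of $S$ admits $w\in\mathcal W$ with

$$
\mathbb E[\ell(S)-\Gamma_Nw(\partial S)]\le\Gamma_N\alpha(c).
$$

Since $\mathcal W$ is compact and convex, the minimax theorem gives one $w\in\mathcal W$ for which this holds for every fixed $S$. The link budgets $\Gamma_Nw$ have the required properties. The bound on $\chi_{\rm eq}$ follows by taking $c_i=1+1/h$ and applying Theorem 1 and Corollary 1(a). ∎

## APPENDIX D
## PROOF OF THEOREM 4

Each agent will carry a sparse graph on the set of scenarios. The components of that graph are the groups of scenarios that the agent cannot distinguish. We link two agents only when their groupings are compatible, and show that enough links remain for good vertex expansion.

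**Step 1: Construct the network.**

Let $n:=2M$ and $\Omega:=\{1,\dots,n\}$. An agent is a triple $(z,e,r)$ with

$$
z\in\{0,1\}^M,\qquad e=(e_1,\dots,e_M)\in(\Omega^2)^M,\qquad r\in\Omega.
$$

There are $N=n(2n^2)^M=2M(8M^2)^M$ agents. We call $r$ the *label* of the agent. Its *pattern* is the list whose $k$-th entry is $e_k$ if $z_k=1$, and is blank if $z_k=0$.

The nonblank entries of the pattern of agent $i$ are the edges of an undirected multigraph on $\Omega$. Let $P_i(\omega)$ be the connected component of $\omega$ in this multigraph.

Two distinct agents are linked in either of the following cases.

- (L1) They have the same pattern.
- (L2) The pattern of one, $j$, arises from the pattern of the other, $i$, by filling one blank with a pair that contains the label of $i$.

For $\omega\in\Omega$, define

$$
\mathcal B_\omega:=\{i:\text{the label of }i\text{ lies in }P_i(\omega)\}.
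$$

The links have the following compatibility property. If $i$ and $j$ are neighbors and neither belongs to $\mathcal B_\omega\cup\mathcal B_{\omega'}$, then

$$
P_i(\omega)=P_i(\omega')\iff P_j(\omega)=P_j(\omega'). \tag{22}
$$

This is immediate for (L1). In (L2), the added edge merges the component of the label of $i$ with at most one other component. Neither $\omega$ nor $\omega'$ lies in the former, so the added edge does not change whether they are connected.

**Step 2: Establish an isoperimetric inequality.**

The next lemma is the robust form of Talagrand's inequality [21], due to Khot, Minzer and Safra [22]. To obtain an explicit constant, we include a semigroup proof in the style of [23].

*Lemma 4:* Let $g:\{0,1\}^M\to\{0,1\}$. Assign each edge of the cube on which $g$ changes to one of its endpoints, and let $t(z)$ be the number of edges assigned to $z$. Under the uniform measure, $\operatorname{Var}g\le\frac\pi4\,\mathbb E\sqrt t$.

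*Proof:* Identify the cube with $\{-1,1\}^M$. Let $\partial_kg\in\{0,\pm\frac12\}$ be half the difference between the values of $g$ at $z_k=1$ and $z_k=-1$. For $\rho\in[0,1)$, let $z'$ have independent $\pm1$ coordinates with means $\rho z_k$, and put $G_k^\rho(z):=\mathbb E[\partial_kg(z')]$.

In $\sum_k\mathbb E[\partial_kg\cdot G_k^\rho]$, a squared Fourier coefficient of $g$ of degree $l\ge1$ has weight $l\rho^{l-1}$. Therefore

$$
\operatorname{Var}g=\int_0^1\sum_k\mathbb E[\partial_kg\cdot G_k^\rho]\,\mathrm d\rho.
$$

For fixed $z$, the variables $(z_k'-\rho z_k)/\sqrt{1-\rho^2}$ are centered and orthonormal. Their inner products with $g(z')$ are $\sqrt{1-\rho^2}\,G_k^\rho(z)$. Bessel's inequality gives

$$
\sum_kG_k^\rho(z)^2\le\frac1{4(1-\rho^2)}.
$$

The product $\partial_kg\cdot G_k^\rho$ has the same value at both ends of an edge in direction $k$, and it vanishes unless $g$ changes on that edge. We may thus count it twice at the assigned endpoint and omit it at the other. By the Cauchy–Schwarz inequality, the integrand is at most $\mathbb E\sqrt t/(2\sqrt{1-\rho^2})$. Integration over $\rho$ proves the lemma. ∎

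**Step 3: Bound the vertex expansion.**

Fix a separation $(S,X,T)$. Probabilities refer to a uniformly random agent $(z,e,r)$, whose pattern is denoted by $a$.

Let $g(a)=1$ if some agent with pattern $a$ lies in $S$, and $g(a)=0$ otherwise. By (L1), $g=0$ on the patterns of agents in $T$. Hence

$$
\operatorname{Var}g\ge\frac{\min\{|S|,|T|\}}{2N}. \tag{23}
$$

Let $\Omega(a)$ be the set of labels $r$ such that every agent with pattern $a$ and label $r$ lies in $X$. Then $\mathbb E|\Omega(a)|/n\le|X|/N$.

Fix $e$ and regard $g$ as a function of $z$. Consider a cube edge in direction $k$ on which $g$ changes. Let $a$ and $a'$ be the patterns at its ends with $z_k=0$ and $z_k=1$. We claim that

$$
e_k\in\Omega(a)^2\quad\text{or}\quad\Omega(a')=\Omega. \tag{24}
$$

Let $I$ be the set of agents with pattern $a$ whose label is an entry of $e_k$. Each of them is linked to all other agents with pattern $a$ or $a'$, and one of these two patterns occurs in $S$.

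- If $I\cap S=\emptyset$, every agent of $I$ has a neighbor in $S$. So $I\subseteq X$, which is the first alternative.
- If $I\cap S\ne\emptyset$, then $g(a)=1$ and $g(a')=0$. Every agent with pattern $a'$ is outside $S$ and has a neighbor in $S$. So it lies in $X$, which is the second alternative.

Assign the edge to its end with $z_k=0$ if the first alternative in (24) holds, and to the other end otherwise.

Now consider a point $(z,e)$ with pattern $a$. If $\Omega(a)=\Omega$, then $t\le M$. Otherwise, $t$ is at most the number of blank positions $k$ with $e_k\in\Omega(a)^2$. Given $a$, the pairs $e_k$ at blank positions are uniform on $\Omega^2$. In both cases $\mathbb E[t\mid a]\le M(|\Omega(a)|/n)^2$. Lemma 4 and Jensen's inequality give

$$
\mathbb E_e\operatorname{Var}_zg\le\frac\pi4\,\mathbb E\sqrt t\le\frac\pi4\sqrt M\,\frac{|X|}N. \tag{25}
$$

It remains to compare the two variances. Functions of the $k$-th entry of a pattern have the orthonormal basis

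$$
1,\qquad2z_k-1,\qquad\sqrt2\,z_k\,\psi(e_k),
$$

where $\psi$ ranges over an orthonormal basis of the centered functions on $\Omega^2$. Averaging over $z_k$ maps these functions to $1$, $0$ and $\psi(e_k)/\sqrt2$.

Thus averaging over $z$ maps the nonconstant elements of the product basis to mutually orthogonal centered functions, each of squared norm at most $1/2$. It follows that $\operatorname{Var}_e(\mathbb E_zg)\le\frac12\operatorname{Var}g$. By the law of total variance, $\operatorname{Var}g\le2\,\mathbb E_e\operatorname{Var}_zg$.

Together with (23) and (25), this gives $\min\{|S|,|T|\}\le\pi\sqrt M\,|X|$. This proves (a), and the case $X=\emptyset$ shows that the network is connected.

**Step 4: Define the scenarios.**

Split $\Omega$ into halves $\Omega_0$ and $\Omega_1$. Using the types of Appendix B, call a set $P\subseteq\Omega$

- *low* if it is a singleton in $\Omega_0$;
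- *high* if it is a singleton in $\Omega_1$;
- *middle* if it consists of one element from each half;
- *fixed* otherwise.

In scenario $\omega$, the Byzantine set is $\mathcal B_\omega$, and each honest agent $i$ has the type of $P_i(\omega)$.

For a random agent $i$, a given position of the pattern joins two given distinct elements of $\Omega$ with probability $1/n^2$. The expected number of simple paths of length $l$ starting at $\omega$ is therefore at most $n^lM^ln^{-2l}=2^{-l}$. Hence $\mathbb E|P_i(\omega)|\le2$ and $\Pr[|P_i(\omega)|>1]\le1/2$. The label is independent of the pattern, so

$$
|\mathcal B_\omega|=\frac Nn\,\mathbb E|P_i(\omega)|\le\frac NM.
$$

At least $\frac12(1-\frac1n)N$ honest agents have $P_i(\omega)=\{\omega\}$, and at most $\frac12(1-\frac2n)N$ honest agents are middle.

For a lower bound on the latter number, choose $\omega'$ in the half that does not contain $\omega$, and choose a position $k$. Require that position $k$ joins $\omega$ and $\omega'$, that no other nonblank entry touches them, and that the label is neither of them. These $M^2$ events are disjoint. Each other position touches $\{\omega,\omega'\}$ with probability at most $2/n=1/M$. So the number of honest middle agents is at least

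$$
N\,\frac{M^2}{n^2}\Big(1-\frac1M\Big)^{M}\ge\frac N{16}. \tag{26}
$$

Lemma 2 now applies. Each honest middle agent has optimal allocation 1 if $\omega\in\Omega_0$, and 0 if $\omega\in\Omega_1$.

**Step 5: Construct the attacks.**

We use a simulation argument of the kind introduced in [17]. Fix an algorithm. For every agent $i$ and every component $P$ of its multigraph that does not contain its label, create a *copy* $(i,P)$. The copy runs the program of $i$ with the type of $P$, using its own independent private randomness.

The input of $(i,P)$ on the link from $j\in\mathcal N_i$ is defined as follows. If some $\omega\in P$ satisfies $j\notin\mathcal B_\omega$, the input is the message that the copy $(j,P_j(\omega))$ addresses to $i$. Otherwise the link is silent. Since $i\notin\mathcal B_\omega$ for all $\omega\in P$, property (22) shows that the sending copy does not depend on the choice of $\omega$. This defines one joint execution of all copies, round by round.

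In scenario $\omega$, honest agent $i$ plays the role of $(i,P_i(\omega))$, and the attackers simulate all the other copies. A Byzantine neighbor $j$ sends $i$ the input that this copy should receive from $j$. This is where equivocation is used. For an honest neighbor $j$, the prescribed input is the message of $(j,P_j(\omega))$, which is exactly what $j$ sends.

By induction over the rounds, the output of $i$ in scenario $\omega$ has the same distribution as the output of $(i,P_i(\omega))$ in the joint execution.

**Step 6: Reach conclusion.**

Every middle copy $(i,\{\omega,\omega'\})$ is played by an honest agent in exactly two scenarios. Its optimal allocation is 0 in one and 1 in the other. Its expected squared errors in these two scenarios therefore sum to at least $1/2$, which is $1/4$ per appearance.

By (26), the mean of $\|\Theta-\Theta^*\|^2$ over the $2M$ scenarios is at least $N/64$, or $DR^2N/64$ in general units. Now (21) proves (b).

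Since $|\mathcal B_\omega|\le N/M$ and there are finitely many scenarios, (b) gives $\chi_{\rm eq}(\mathcal G_M)\ge M/512$. Part (a) and Corollary 1 give $\chi_{\rm bc}(\mathcal G_M)\le2(1+\pi\sqrt M)$. Finally, $\log N=\Theta(M\log M)$, so $M=\Theta(\log N/\log\log N)$. ∎
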